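# The Worst-Case Learning Curve of Policy Gradient with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Langford showed by example that policy gradient ascent can stall on long plateaus. They responded with two changes: a *restart distribution* and a *conservative update*. We ask what the first change achieves alone, and determine the answer exactly. Consider exact gradient ascent on a Gibbs (softmax) table, with $N$ states, at most $n$ actions per state, discount factor $\gamma$ and uniform restarts. Let $p_h=1+(n-1)+\dots+(n-1)^{h-1}$. If $p_h<\nu<p_{h+1}$, then as $N$ grows the worst-case loss after $N^\nu$ updates converges to $\frac{n-1}{n-\gamma}\gamma^h$. The upper bound behind this result (1) is explicit in all parameters, (2) requires only that the restarts cover an optimal policy, and (3) is a polynomial of degree $p_h$ in the mismatch coefficient. This degree cannot be lowered.

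## 1 Introduction

Kakade and Langford [2] give a two state example in which learning at one state makes the other state rare, so that gradient ascent nearly stops. They suggest that a chain of states could be worse, and they point out that no analysis says how well a gradient method performs after a reasonable number of updates. Their remedy, conservative policy iteration, changes both the distribution of starting states and the update rule. Its running time is at most quadratic in a *mismatch coefficient*, which measures how well the restarts cover an optimal policy.

In this paper, we keep the restarts and return to the ordinary gradient. It is now known that this method converges when every state is a possible restart [1, 6], and that it can be very slow [3]. We ask for the counterpart of the quadratic bound: *what power of the mismatch coefficient does gradient ascent pay to reach a given level of performance?*

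Informally, the answer is that gradient ascent carries out value iteration on a rapidly slowing clock. If one step of value iteration is complete at time $t$, then in the worst case the next is complete at about time $Nt^{n-1}$. The two factors have separate causes. (1) A state can learn a wrong lesson while it is visited often, and then have to unlearn it from restarts alone. This costs the factor $N$. (2) An action can be suppressed while its $n-1$ rivals share the probability, and then have to recover against one dominant rival. This costs the power $n-1$. We prove that nothing worse can happen, and that both costs can be paid at every step. We review what is known before stating these results.

## 2 Preliminaries

We consider a finite **Markov decision process** (MDP) with state set $S$, starting state distribution $D$, rewards $\mathcal R(s,a)\in[0,1]$, transition probabilities $P(s';s,a)$ and discount factor $\gamma\in(0,1)$. Each state has at most $n$ actions, where $n\ge2$. As in [3], different states may have different numbers of actions.

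We use the normalized **values** and **advantages** of [2]:

$$V_\pi(s)=(1-\gamma)E\Big[\sum_{k\ge0}\gamma^k\mathcal R(s_k,a_k)\,\Big|\,\pi,s\Big],$$

$$Q_\pi(s,a)=(1-\gamma)\mathcal R(s,a)+\gamma\sum_{s'}P(s';s,a)V_\pi(s'),\qquad A_\pi=Q_\pi-V_\pi .$$

For a distribution $\mu$, let $\eta_\mu(\pi)=E_{s\sim\mu}[V_\pi(s)]$ and $d_{\pi,\mu}(s)=(1-\gamma)\sum_k\gamma^k\Pr(s_k=s;\pi,\mu)$. Fix a policy $\pi^*$ that is optimal at every state. The **loss** of $\pi$ is $\eta_D(\pi^*)-\eta_D(\pi)$. The **mismatch coefficient** of a restart distribution $\mu$ is

$$C=\left\|\frac{d_{\pi^*,D}}{\mu}\right\|_\infty ,$$

with $0/0=0$.

**Definition 2.1.** **Gradient ascent with $\mu$-restarts** uses the policies $\pi(a;s)\propto\exp(\theta_{sa})$. It starts at $\theta=0$ and repeats $\theta\leftarrow\theta+\alpha\nabla\eta_\mu$, with a fixed learning rate $\alpha\in(0,1-\gamma]$.

By the policy gradient theorem [7], the update is

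$$\theta_{sa}\leftarrow\theta_{sa}+w(s)\,\pi(a;s)A_\pi(s,a),\qquad w(s)=\frac{\alpha\, d_{\pi,\mu}(s)}{1-\gamma}. \tag{2.1}$$

We call $w(s)$ the **rate** of $s$. It satisfies $\alpha\mu(s)\le w(s)\le\frac{\alpha}{1-\gamma}\le1$ and

$$w(s')=\alpha\mu(s')+\gamma\sum_{s,a}w(s)\pi(a;s)P(s';s,a). \tag{2.2}$$

A subscript $t$ refers to the policy after $t$ updates. The **local time** of $s$ is $\tau_t(s)=\sum_{k<t}w_k(s)$. Finally, set

$$p_0=0,\qquad p_h=1+(n-1)p_{h-1}.$$

## 3 The Gaps in Current Analyses

We would like to settle three questions about gradient ascent with restarts:

(1) Is its running time bounded explicitly in terms of the basic parameters?
(2) Is it enough for the restarts to cover an optimal policy?
(3) What is its worst-case loss after a given polynomial number of updates?

For conservative policy iteration, Theorem 4.4 and Corollary 4.5 of [2] give loss $\varepsilon$ after $O(C^2(1-\gamma)^{-4}\varepsilon^{-2})$ calls to a sufficiently accurate greedy policy chooser. The literature on the ordinary gradient gives only partial answers.

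### 3.1 Upper Bounds

Agarwal, Kakade, Lee and Mahajan [1] prove convergence to an optimal policy when $\mu$ has full support, without a rate. Mei, Xiao, Szepesvári and Schuurmans [6] obtain a rate of $O(1/t)$, also under full support, and Liu, Li and Wei [4] extend this to larger learning rates. The constants depend on the smallest probability ever given to an optimal action during the run. They therefore do not bound the length of a plateau in advance.

Stronger guarantees are known for modified updates, such as projected, regularized and natural gradients [1]. Another modification that escapes plateaus quickly is studied in [5].

### 3.2 Lower Bounds

The closest work is that of Li, Wei, Chi and Chen [3]. For $\gamma>0.96$ and $|S|$ at least a constant times $(1-\gamma)^{-6}$, they construct an MDP with at most three actions per state on which gradient ascent with uniform restarts needs $|S|^{2^{\Omega(1/(1-\gamma))}}$ updates. Each stage of their chain raises the delay to the power $3/2$. Their result does not say whether this is close to the worst case, or how the delay depends on the number of actions.

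We borrow several ideas from [3]: a chain that amplifies delays, a third action that holds back the optimal one, and replicated states that adjust visitation rates. The new ingredients of our example are a tie that persists until a chosen moment, and a source of visits that shuts off at that moment.

## 4 The Worst-Case Learning Curve

In subsection 4.1 we answer the first two questions. In subsection 4.2 we show that the resulting bound is sharp, which answers the third.

### 4.1 A Guarantee

Let

$$M=\min\Big\{C|S|,\ \frac1{\min_s\mu(s)}\Big\}.$$

This is finite whenever the restarts cover an optimal policy, and it equals $|S|$ for uniform restarts.

**Theorem 4.1.** *Let $h\ge0$ be an integer, let $\varepsilon\in(0,1]$, and set*

$$K=M\left(\frac{112}{(1-\gamma)^2\varepsilon}\right)^{n+1}.$$

*For every $t\ge K^{p_h}/\alpha$,*

$$\eta_D(\pi^*)-\eta_D(\pi_t)\le\frac{n-1}{n-\gamma}\,\gamma^h+\varepsilon .$$

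The proof is in section 5. The first term is the worst-case error after $h$ steps of value iteration, started from the value of the uniform policy.

Taking $h=\lceil\frac{1}{1-\gamma}\log\frac1\varepsilon\rceil$ gives loss at most $2\varepsilon$. For $n=3$ we have $p_h=2^h-1$. So the doubly exponential dependence on the horizon found in [3] has the correct form.

### 4.2 Answering question 3

**Theorem 4.2.** *Fix $n\ge2$, $h\ge1$, $\gamma$ and $\alpha$. There is a constant $c$ such that, for all sufficiently large $N$, some MDP with $N$ states and uniform restarts satisfies*

$$\eta_D(\pi^*)-\eta_D(\pi_t)\ge\frac{n-1}{n-\gamma}\,\gamma^{h-1}-\frac3{\log^2N}\qquad\text{for all }t\le\frac{N^{p_h}}{\log^cN}.$$

*During this time, $\eta_\mu(\pi^*)-\eta_\mu(\pi_t)$ also exceeds a positive constant independent of $N$. The same conclusions hold for an MDP with at most $\log^cN$ states and a non-uniform restart distribution with $(1-\gamma)N\le C\le N$.*

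The MDP is described in section 6 and analyzed in the appendix. The last sentence of the theorem shows that the power of $C$ in theorem 4.1 cannot be reduced.

Let $\mathcal L_N(t)$ be the supremum of the loss of $\pi_t$ over all MDPs with $N$ states and uniform restarts, where $n$, $\gamma$ and $\alpha$ are fixed.

**Corollary 4.3.** *If $h\ge0$ and $p_h<\nu<p_{h+1}$, then*

$$\lim_{N\to\infty}\mathcal L_N\big(\lfloor N^\nu\rfloor\big)=\frac{n-1}{n-\gamma}\,\gamma^h .$$

*Proof.* For each fixed $\varepsilon$, theorem 4.1 applies once $N$ is large, because $\nu>p_h$. Theorem 4.2 applies with $h+1$ in place of $h$, because $\nu<p_{h+1}$. $\square$

On a logarithmic time axis, the worst-case learning curve is thus a staircase with drops at the following exponents.

| actions | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
|---|---|---|---|---|
| 2 | 1 | 2 | 3 | 4 |
| 3 | 1 | 3 | 7 | 15 |
| 4 | 1 | 4 | 13 | 40 |
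| 10 | 1 | 10 | 91 | 820 |

For example, with three actions and $\gamma=0.9$, the worst-case number of updates needed to reach loss $1/2$ is $N^{127}$, up to logarithmic factors. With the same restarts, conservative policy iteration needs $O(N^2)$.

## 5 How Long Can One State Lag?

We first recall that values never decrease. This is known [1, 4], and we include the short proof.

**Lemma 5.1.** *Every $V_t(s)$ and $Q_t(s,a)$ is nondecreasing in $t$. An update strictly increases $V(s)$ if some state reachable from $s$ has a positive rate and a nonzero advantage.*

*Proof.* Fix a state and let $x_a=\pi(a)A(a)$, so that $\sum_ax_a=0$. The updated policy $\pi^+$ satisfies

$$\sum_a\pi^+(a)A(a)=\frac{\sum_ax_a(e^{wx_a}-1)}{\sum_a\pi(a)e^{wx_a}}\ge0 ,$$

with strict inequality if $w>0$ and some $x_a\ne0$. The claims follow from lemma 6.1 of [2], which states that

$$V_{\pi^+}(s)-V_\pi(s)=\frac1{1-\gamma}E_{s'\sim d_{\pi^+,s}}\Big[\sum_a\pi^+(a;s')A_\pi(s',a)\Big].\qquad\square$$

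Now fix a state with $m\ge2$ actions, and drop it from the notation. Define

$$y_a=e^{-\theta_a},\qquad Z=\sum_a\frac1{y_a},\qquad B_a=y_a^{m/(m-1)}.$$

Thus $\pi(a)=1/(y_aZ)$, and $B_a$ measures how strongly $a$ has been suppressed. The conservation law in the next lemma is standard [1, 3]. Reciprocal probabilities are used in a related way for bandits in [8].

**Lemma 5.2.** *At all times:*

*(i) $\prod_ay_a=1$, $Z\ge1$ and $\pi(a)B_a\le1$.*

*(ii) For some $\xi,\xi'\in[\frac12,3]$, which may depend on the action and the time,*

$$y_a^+-y_a=-\xi\,\frac wZ\,A(a),\qquad B_a^+-B_a=-\xi'\,w\,\pi(a)B_a\,A(a).$$

*In particular, $|B_a^+-B_a|\le3w$ and $B_a\le1+3\tau$.*

*(iii) For two actions $b,c$, the difference $\Delta=\theta_b-\theta_c$ satisfies*

$$\Delta^+=\beta\Delta+w\pi(c)\big(Q(b)-Q(c)\big),\qquad\beta=1+w\chi A(b)>0,$$

*where $\chi\in(0,1)$ is a continuous function of the policy. In particular, if $\Delta\ge0$ and $Q(b)\ge Q(c)$, then $\Delta^+\ge0$.*

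*Proof.* (i) The increments in equation 2.1 sum to zero over the actions. Hence $\prod_ay_a=1$, which implies $Z\ge1$. Also $\pi(a)B_a=y_a^{1/(m-1)}/Z$. The numerator is the geometric mean of the numbers $1/y_b$ with $b\ne a$, so it is at most $Z$.

(ii) We have $|\pi(a)A(a)|\le\pi(a)(1-\pi(a))\le\frac14$. An update therefore multiplies each of $y_a$ and $B_a$ by some $e^x$ with $|x|\le\frac12$. On this range $(e^x-1)/x\in[\frac12,\frac32]$. Since $\frac m{m-1}\le2$, the formulas follow.

(iii) Write $\pi(b)-\pi(c)=\chi\Delta$, where $\chi$ is the logarithmic mean of $\pi(b)$ and $\pi(c)$. Substitute this into

$$\Delta^+-\Delta=w\big(\pi(b)-\pi(c)\big)A(b)+w\pi(c)\big(A(b)-A(c)\big).\qquad\square$$

The next lemma limits how long a good action can be ignored. It assumes nothing about the rest of the MDP.

**Lemma 5.3.** *Let $\delta\in(0,1]$. If one action has advantage at least $\delta$ at all times $k$ with $t\le k<t'$, then*

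$$\tau_{t'}-\tau_t\le\frac17\Big(\frac{14}\delta\Big)^n(1+3\tau_t)^{n-1}.$$

*Proof.* Let $Y=\max_ay_a$ at time $t$. By lemma 5.2(ii), $Y^m\le(1+3\tau_t)^{m-1}$.

Put $u=\sum_{t\le k<t'}w_k/Z_k$. The variable $y_a$ of the given action falls by at least $\delta u/2$ and stays positive, so $u\le2Y/\delta$. Hence every $y_b$ stays below $Y+3u\le7Y/\delta$.

Since $1/y_b$ is the product of the other $m-1$ variables, $Z\le m(7Y/\delta)^{m-1}$ throughout. Therefore

$$\tau_{t'}-\tau_t\le u\max_kZ_k\le\frac{2m}7\Big(\frac{7Y}\delta\Big)^m.$$

The lemma follows from $2m\le2^m$ and $m\le n$. $\square$

*Proof of theorem 4.1.* We first bound the initial error $\Gamma=\max_s(V_{\pi^*}(s)-V_0(s))$. If $a^*$ is optimal at $s$, then

$$V_0(s)\ge \frac{Q_0(s,a^*)}n\ge\frac{V_{\pi^*}(s)-\gamma\Gamma}n .$$

Thus $\Gamma\le1-\frac1n+\frac{\gamma\Gamma}n$, which gives $\Gamma\le\frac{n-1}{n-\gamma}$.

Let $\delta=(1-\gamma)\varepsilon/2$, $\lambda=\delta/M$ and $U=\{s:\mu(s)<\lambda\}$. Then $d_{\pi^*,D}(U)\le\delta$. Indeed, if $M=C|S|$ this probability is at most $C|S|\lambda$, and otherwise $U$ is empty. Our choice of $K$ ensures that

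$$\lambda K\ge\Big(\frac{56}{(1-\gamma)\delta}\Big)^n .$$

Set $T_0=0$ and $T_j=\lfloor K^{p_j}/\alpha\rfloor$ for $j\ge1$. We claim that

$$V_{T_j}(s)\ge\max_aQ_{T_{j-1}}(s,a)-\delta\qquad\text{for }s\notin U. \tag{5.1}$$

If not, lemma 5.1 shows that some action at $s$ has advantage at least $\delta$ throughout $[T_{j-1},T_j]$. We have $1+3\tau_{T_{j-1}}\le4K^{p_{j-1}}/(1-\gamma)$. By lemma 5.3, the local time of $s$ grows during this interval by at most

$$\frac17\Big(\frac{56}{(1-\gamma)\delta}\Big)^nK^{p_j-1}\le\frac{\lambda K^{p_j}}7 .$$

But restarts alone increase it by at least $\alpha\lambda(T_j-T_{j-1})\ge\lambda K^{p_j}/2$. This contradiction proves the claim.

Let $F_j=V_{\pi^*}-V_{T_j}$, and let $P^*$ be the transition matrix of $\pi^*$. Since $0\le F_j\le1$, equation 5.1 implies

$$F_j\le\gamma P^*F_{j-1}+\delta+\mathbf 1_U .$$

Iterating and averaging over $D$ gives

$$E_{s\sim D}[F_h(s)]\le\gamma^h\Gamma+\frac{\delta+d_{\pi^*,D}(U)}{1-\gamma}\le\gamma^h\Gamma+\varepsilon .$$

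By lemma 5.1, the bound persists after $T_h$. $\square$

## 6 A Slow MDP

To match this analysis, each state of a chain must suppress its optimal action as fast as lemma 5.2 allows. It must then recover as slowly as lemma 5.3 allows, using restarts alone.

Set

$$L=\log N,\qquad\kappa_h=L^{-2},\qquad\kappa_{j-1}=\kappa_j^3,\qquad\rho=\frac\gamma4,\qquad\ell=\frac{1-\gamma}{n-\gamma}.$$

Note that $1-\ell=\frac{n-1}{n-\gamma}$ and $0<\ell\le\frac12$.

There are two absorbing states, with values $0$ and $1$. They let us realize any rule

$$Q(s,a)=q_0+q_1V(s'),\qquad q_0,q_1\ge0,\quad q_0+q_1\le\gamma. \tag{6.1}$$

Such an action gives no reward. It moves to $s'$ with probability $q_1/\gamma$, to the state of value $1$ with probability $q_0/\gamma$, and to the state of value $0$ otherwise.

The **chain** consists of states $s_1,\dots,s_h$. At $s_1$, action $a$ gives reward $1$ and stays put. The other $n-1$ actions give no reward and lead to the state of value $0$. The uniform policy has value $\ell$ at $s_1$. We use $\lceil\kappa_1^{-3}\rceil$ identical copies of $s_1$, and a move into $s_1$ from elsewhere picks a copy uniformly. The distribution $D$ is concentrated on $s_h$ (on one copy if $h=1$).

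For $j\ge2$, the state $s_j$ has actions $a$ and $b$, together with $n-2$ identical actions $c$. By symmetry, identical states and identical actions keep identical parameters.

The **helpers** are the *feeders* $f_2,\dots,f_h$, the *timers* $x_2,\dots,x_{h+1}$ and a *counterweight* $z$. Each has two actions, *stay* and *go*.

Write $v_j=V(s_j)-\gamma^{j-1}\ell$, and write $\widehat V=V-\gamma/2$ at a helper. Given $\sigma=(\sigma_2,\dots,\sigma_h)\in[0,1]^{h-1}$, the remaining actions are defined by this table.

| state | baseline | action | $Q$ minus baseline |
|---|---|---|---|
| $s_j$ | $\gamma^{j-1}\ell$ | $a$ | $\gamma v_{j-1}$ |
| | | $b$ | $\kappa_j\big(1+\sigma_j\widehat V(x_j)\big)$ |
| | | $c$ | $\kappa_j\big(1+(1-\sigma_j)\widehat V(z)\big)$ |
| $f_j$ | $\gamma/2$ | stay | $\rho\kappa_{j-1}v_j$ |
| | | go | $\rho(v_{j-1}-4\kappa_{j-1})$ |
| $x_j$ | $\gamma/2$ | stay | $0$ |
| | | go | $\rho(v_{j-1}-5\kappa_{j-1})$ |
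| $z$ | $\gamma/2$ | stay | $0$ |
| | | go | $-\rho$ |

For large $N$, every row has the form 6.1. In particular, action $a$ simply moves from $s_j$ to $s_{j-1}$.

Finally, a **hub** has one action, which gives no reward and moves to a uniformly random helper. Every other state has restart probability $1/N$, and the hub receives the rest. This MDP has $L^{O(1)}$ states and $(1-\gamma)N\le C\le N$. Splitting the hub into identical copies gives an MDP with $N$ states and uniform restarts, on which gradient ascent behaves in exactly the same way.

Under every policy, $|\widehat V(x_j)|$ and $|\widehat V(z)|$ are at most $\frac14$. So the entries for $b$ and $c$ lie in $[\frac34\kappa_j,\frac54\kappa_j]$. It follows that $a$ is optimal throughout the chain, and

$$V_{\pi^*}(s_j)-V(s_j)=(1-\ell)\gamma^{j-1}-v_j. \tag{6.2}$$

In the appendix we choose $\sigma$ so that $v_h$ remains below $3\kappa_h$ for $N^{p_h}/L^{O(1)}$ updates.

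## 7 Discussion

We have found the worst-case performance of gradient ascent with restarts on every polynomial time scale between the drops. We close with two remarks.

### 7.1 What do restarts buy?

Kakade and Langford suggest placing restarts where an optimal policy goes. Theorem 4.1 shows that this advice also gives a guarantee for the ordinary gradient. For fixed accuracy, discount factor and number of actions, the running time is polynomial in $C|S|$, however rarely the other states are restarted.

The degree of the polynomial shows why a change of update is still needed. For conservative policy iteration it is at most two. For gradient ascent it grows linearly with the horizon when there are two actions, and exponentially when there are more.

### 7.2 Limits of the lower bound

Theorem 4.1 holds for all parameter values, but theorem 4.2 takes $N$ large with the other parameters fixed. Its logarithmic factor grows quickly with $h$. It therefore does not replace the bound of [3] when $N$ is only polynomial in the horizon.

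For $n\ge3$, our example also contains tuned transition probabilities, whose existence we prove by a fixed point argument. We do not know the worst-case exponents when the transition probabilities are randomly perturbed, or when the gradient is estimated from samples.

## References

[1] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

[2] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[3] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023. arXiv:2102.11270.

[4] J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv preprint, 2024.

[5] J. Mei and I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

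[6] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[7] R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *Neural Information Processing Systems*, 2000.

[8] N. Walton. A short note on soft-max and policy gradients in bandits problems. arXiv preprint, 2020.

## 8 Appendix: Proofs

The proof of theorem 4.2 follows one state $s_j$ through three phases. While $s_{j-1}$ is on its plateau, the feeder supplies visits, $b$ and $c$ stay nearly tied, and $B_a$ grows almost linearly in time. When $s_{j-1}$ improves, the feeder leaves and the timer breaks the tie in favor of $b$. Action $a$ must then recover against $b$ using only restarts.

We need one fact about the helpers. Write $G_+$ and $G_-$ for the positive and negative parts of a number $G$.

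**Lemma 8.1.** *At a state with two actions $0$ and $1$, let $G=Q(0)-Q(1)$. Then, summing over the first $t$ updates,*

$$\sum w\,\pi(0)\,G_-\le4\sum w\,\pi(0)\,G_++1+\log(1+3t).$$

*Proof.* Let $o=\pi(0)/\pi(1)$. An update multiplies $o$ by $e^x$, where $x=2w\pi(0)\pi(1)G$ and $|x|\le\frac12$. So $o+\log o$ changes by

$$o(e^x-1)+x=\xi(1+o)x=2\xi w\pi(0)G$$

for some $\xi\in[\frac12,2]$. The quantity $o+\log o$ starts at $1$. At time $t$ it is at least $-\log(1+3t)$, because $1/o=B_0\le1+3t$. Summing the changes gives the result. $\square$

*Proof of theorem 4.2.* Implied constants may depend on $n,h,\gamma,\alpha$, but not on $N$ or $\sigma$. Let $R_j$ be the first time at which $v_j\ge3\kappa_j$. We will choose $\sigma$ so that

$$R_j\ge N^{p_j}L^{-O(1)}\qquad\text{for }1\le j\le h. \tag{8.1}$$

**Step 1: facts that hold for every $\sigma$.** The hub gives every helper a rate $\Omega(1)$.

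Initially $v_1=0$, and induction on $j$ gives $0\le v_j\le\frac54\kappa_j$. Each $v_j$ increases strictly by lemma 5.1, since $s_1$ is reachable and always has a nonzero advantage.

Apply theorem 4.1 with starting state $s_j$, with $j$ in place of $h$, and with $\varepsilon=\frac12(1-\ell)(1-\gamma)\gamma^{j-1}$. Since $M\le N$, equation 6.2 gives

$$v_j=\Omega(1)\quad\text{after }O(N^{p_j})\text{ updates}. \tag{8.2}$$

All times considered below are therefore polynomial in $N$, and their logarithms are $O(L)$.

Let $j\ge2$. As long as $v_{j-1}<\kappa_j/4$, action $a$ at $s_j$ is worse than every other action by at least $\kappa_j/2$. By lemma 5.2(iii) it has the smallest parameter, and so its probability is at most $\frac12$. Hence

$$A(s_j,a)\le-\kappa_j/4\qquad\text{while }v_{j-1}<\kappa_j/4. \tag{8.3}$$

For $j\ge2$, equation 2.2 reads

$$w(s_j)=\frac\alpha N+\varphi_j+\mathrm{leak}_j,\qquad\varphi_j=\rho\kappa_{j-1}\,w(f_j)\,\pi(\text{stay};f_j). \tag{8.4}$$

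Here $\mathrm{leak}_j$ is the contribution of $a$ at $s_{j+1}$ and of *go* at $f_{j+1}$ and $x_{j+1}$, where these states exist. Define $\mathrm{leak}_1$ in the same way, summed over the copies of $s_1$. We claim that

$$\sum_{t<R_j}\mathrm{leak}_j=O(L/\kappa_j). \tag{8.5}$$

Before $R_j$, *go* is worse than *stay* by at least $\rho\kappa_j$ at both helpers. Lemma 8.1, with *go* as action $0$, bounds their contributions. At $s_{j+1}$, equations 2.1 and 8.3 show that $\frac{\kappa_{j+1}}4\sum_{t<R_j}w\pi(a)$ is at most the value of $\log y_a$ at time $R_j$. This is $O(L)$ by lemma 5.2(ii), which proves the claim.

For a level $j\ge2$, we abbreviate $\kappa=\kappa_j$ and $\kappa'=\kappa_{j-1}=\kappa^3$. Let $t_1$ be the first time at which $v_{j-1}\ge5\kappa'$, and let $t_2$ be the first time at which $v_{j-1}\ge\kappa/4$. Before $t_2$ we have $v_j\le\frac54\kappa$. Together with equation 8.2, this gives

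$$R_{j-1}\le t_1\le t_2\le R_j,\qquad t_2=O(N^{p_{j-1}}). \tag{8.6}$$

Unless another state is named, quantities at level $j$ refer to $s_j$.

**Step 2: choosing $\sigma$.** If $n=2$, set $\sigma=0$. Suppose that $n\ge3$, and consider a level $j\ge2$. Let $X_t=\widehat V_t(x_j)$ and $\zeta_t=-\widehat V_t(z)>0$. Then $X_t<0$ exactly when $t<t_1$, and

$$g_t:=Q_t(b)-Q_t(c)=\kappa\big(\sigma_jX_t+(1-\sigma_j)\zeta_t\big). \tag{8.7}$$

Take $\Delta=\theta_b-\theta_c$ and $\beta$ as in lemma 5.2(iii). Put $\Pi_t=\prod_{k<t}\beta_k$ and $\omega_t=w_t\pi_t(c)/\Pi_{t+1}>0$. Solving the recursion for $\Delta$ gives

$$\Delta_t=\Pi_t\sum_{k<t}\omega_kg_k. \tag{8.8}$$

Let $t^*\in(t_1-1,t_1]$ be the real time at which the piecewise linear interpolation of $v_{j-1}$ equals $5\kappa'$. Define

$$I_j=\sum_{t\ge0}\omega_t(X_t)_-,\qquad J_j=\int_0^{t^*}\omega_{\lfloor t\rfloor}\,\zeta_{\lfloor t\rfloor}\,dt>0 .$$

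Each iterate is continuous in $\sigma$, and $t_1$ is bounded uniformly in $\sigma$. Also $t^*$ is continuous in $\sigma$, because $v_{j-1}$ increases strictly. So $I_j$ and $J_j$ are continuous.

By Brouwer's fixed point theorem, some $\sigma\in[0,1]^{h-1}$ satisfies

$$\sigma_j=\frac{J_j}{I_j+J_j}\qquad\text{for all }2\le j\le h .$$

We fix this $\sigma$. Then $\sigma_jI_j=(1-\sigma_j)J_j$, so equations 8.7 and 8.8 give

$$\Delta_{t_1}=\kappa(1-\sigma_j)(t_1-t^*)\,\Pi_{t_1}\omega_{t_1-1}\,\zeta_{t_1-1}\in[0,\kappa]. \tag{8.9}$$

**Step 3: the first level.** At a copy of $s_1$, each parameter has absolute value at most $\tau$. The value there is $(1-\gamma)\pi(a)/(1-\gamma\pi(a))$, which is a Lipschitz function of the parameters. Hence $v_1=O(\tau)$, and $\tau_{R_1}=\Omega(\kappa_1)$.

The self-loop multiplies the rate by at most $1/(1-\gamma)$, and the leak is shared among at least $\kappa_1^{-3}$ copies. By equation 8.5,

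$$\tau_{R_1}=O\big(R_1/N+L\kappa_1^2\big).$$

Since $L\kappa_1=o(1)$, we obtain $R_1=\Omega(\kappa_1N)$. This is equation 8.1 for $j=1$.

From now on, let $j\ge2$ and assume equation 8.1 for $j-1$.

**Step 4: the tie holds and $a$ is suppressed.** Suppose first that $n\ge3$. Apply lemma 8.1 at $x_j$ and at $z$, with *go* as action $0$. Their rates are $\Omega(1)$, so

$$\sum_{t<t_1}\big(|X_t|+\zeta_t\big)=O(L),\qquad\sum_{t<t_1}|g_t|=O(\kappa L)=o(1).$$

For $t<t_1$ we have $V\le\max\{Q(b),Q(c)\}$. Therefore $A(b)\ge-|g_t|$ and $\beta_t\ge1-|g_t|$. It follows that

$$\Pi_t/\Pi_{t'}\le2\qquad\text{for }t\le t'\le t_1. \tag{8.10}$$

Using equation 8.8 backwards from $t_1$, together with equation 8.9, we get

$$|\Delta_t|\le2\Delta_{t_1}+2\sum_{k<t_1}|g_k|\le1\qquad\text{for }t\le t_1 .$$

Equation 8.10 also gives $\omega_t\le2$ for $t<t_1$, so $I_j=O(L)$. Moreover $t^*\ge1$ by the induction hypothesis, so $J_j\ge\omega_0\zeta_0=\Omega(\kappa')$ by equation 8.4. Hence

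$$\sigma_j=\Omega(\kappa'/L). \tag{8.11}$$

Now let $n\ge2$ be arbitrary. Before $t_1$, the parameters of the actions other than $a$ differ by at most $1$ (trivially so if $n=2$), and $a$ has the smallest parameter. The geometric mean of $e^\theta$ over these other actions is $y_a^{1/(n-1)}$. So $Z\le3n\,y_a^{1/(n-1)}$, which means that $\pi(a)B_a\ge\frac1{3n}$.

By equation 8.3 and lemma 5.2(ii), each update before $t_1$ increases $B_a$ by $\Omega(\kappa w)$, and $B_a$ does not decrease before $t_2$. Let $B^*$ be its value at time $t_2$, and let $\Phi=\sum_{t<t_1}\varphi_j$.

Before $R_{j-1}$, *stay* is the better action at $f_j$, so it has probability at least $\frac12$. Thus $\Phi=\Omega(\kappa'R_{j-1})$, and

$$B^*=\Omega(\kappa\Phi),\qquad B^*\ge N^{p_{j-1}}L^{-O(1)}. \tag{8.12}$$

In particular, every fixed power of $L$ is $o(B^*)$.

**Step 5: the feeder leaves.** At both $f_j$ and $x_j$, the difference $G=Q(\text{stay})-Q(\text{go})$ is at most $\rho(5\kappa'-v_{j-1})$. So $G\le5\rho\kappa'$ always, $G\le0$ from $t_1$ on, and $G\le-\rho\kappa/8$ from $t_2$ on. At either helper, lemma 8.1 gives

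$$\sum_{t_2\le k<t}w\,\pi(\text{stay})\le160\kappa^2\sum_{k<t_1}w\,\pi(\text{stay})+O(L/\kappa). \tag{8.13}$$

For the feeder, this says that

$$\sum_{t_2\le k<t}\varphi_j=O(\kappa^2\Phi+L)=o(B^*).$$

Combining this with equations 8.4 and 8.5, the local time of $s_j$ satisfies

$$\tau_t-\tau_{t_2}\le\frac tN+o(B^*)\qquad\text{uniformly for }t_2\le t\le R_j. \tag{8.14}$$

We always have $v_j\le\pi(a)+\frac54\kappa$. At time $R_j$, therefore, $\pi(a)\ge\kappa$, and $B_a\le1/\kappa$ by lemma 5.2(i). Since an update changes $B_a$ by at most $3w$, equation 8.14 yields

$$R_j\ge NB^*/4. \tag{8.15}$$

For $n=2$, this completes the induction.

**Step 6: the tie breaks.** Let $n\ge3$ and $t_3=2t_2$. Equations 8.6 and 8.12 give $t_3/N=o(B^*)$. So $t_3<R_j$ by equation 8.15, and $B_a\ge B^*/2$ at time $t_3$ by equation 8.14. Let $Y$ be the value of $y_a$ at that time. Then

$$Y^n\ge(B^*/2)^{n-1},\qquad Y\ge\sqrt N .$$

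Apply equation 8.13 to the timer $x_j$ with $t=t_3$. The right side is $o(t_2)$. The timer has rate $\Omega(1)$, and its probability of *stay* is nonincreasing from $t_1$ on. So this probability is at most $\frac12$ from $t_3$ on, and then $X_t\ge\rho\kappa/16$. By equations 8.7 and 8.11,

$$g_t\ge\bar g:=\frac{\rho\sigma_j\kappa^2}{16}\ge L^{-O(1)}\qquad\text{for }t\ge t_3 .$$

Also $g_t\ge0$ from $t_1$ on, and $\Delta_{t_1}\ge0$. By lemma 5.2(iii), $\pi(b)\ge\pi(c)$ from $t_1$ on.

For $t\ge t_3$, define $r_t=\sum_{t_3\le k<t}w_k/Z_k$. Its increments are at most $1$. While $r_t\le Y/6$, lemma 5.2(ii) gives $y_a\ge Y/2$, and so $\pi(a)\le2/Y<\kappa$. Since $\pi(a)\ge\kappa$ at time $R_j$, we conclude that $r_{R_j}>Y/6$.

While $r_t\le Y/6$, we also have $\pi(b)\ge1/n$, and hence

$$A(c)=-\pi(b)g_t+\pi(a)\big(Q(c)-Q(a)\big)\le-\frac{\bar g}n+\frac2Y\le-\frac{\bar g}{2n}.$$

By lemma 5.2(ii), $y_c\ge\bar g\,r_t/(4n)$ during this period.

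Consider the updates with $Y/12\le r_t\le Y/6$. They all occur before $R_j$, and together they increase $r$ by at least $Y/12-1$. During each of them, lemma 5.2(i) gives

$$Z\ge\frac1{y_b}=y_a\,y_c^{\,n-2}=\Omega\big(\bar g^{\,n-2}Y^{n-1}\big).$$

Since $w_t=Z_t(r_{t+1}-r_t)$, it follows that

$$\tau_{R_j}-\tau_{t_2}=\Omega\big(\bar g^{\,n-2}Y^n\big)=\Omega\big(\bar g^{\,n-2}(B^*)^{n-1}\big).$$

This dominates the error term in equation 8.14, because $\bar gB^*\to\infty$. Therefore

$$R_j\ge N(B^*)^{n-1}L^{-O(1)}\ge N^{1+(n-1)p_{j-1}}L^{-O(1)}=N^{p_j}L^{-O(1)},$$

which completes the induction.

**Step 7: the loss.** For $t<R_h$ we have $v_h<3L^{-2}$, and equation 6.2 gives the stated bound on the loss. During the same period $\widehat V(x_{h+1})\le0$, whereas its optimal value is $\Omega(1)$. The hub has restart probability $1-o(1)$ and moves to $x_{h+1}$ with probability $\Omega(1)$. So $\eta_\mu(\pi^*)-\eta_\mu(\pi_t)=\Omega(1)$ as well. The split and unsplit hubs give the two versions of the theorem. $\square$
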